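# A Characterization of Finite-Dimensional Strategy Sets via Cone Saddle Points for Closed Ordering Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a convex-concave vector-valued function has a cone saddle point in the Pareto sense, if the ordering cone is only assumed to be closed, convex and pointed. Let $Y$ be a compact convex set in a locally convex space. We prove that every continuous convex-concave function on $X\times Y$ has a cone saddle point, for every such cone and every weakly compact convex subset $X$ of a Banach space (with its weak topology), if and only if $Y$ is finite-dimensional. The existence half needs no strictly positive functional, no strict convexity and no separability. It also holds for functions which are only uniformly continuous for the norm. Its proof uses a scalarization whose weights depend on the strategy of the opponent. For the converse, we construct one weakly compact convex set $X$ in a nonseparable Hilbert space and one cone such that, for every infinite-dimensional $Y$, some continuous bi-affine function on $X\times Y$ has no cone saddle point.

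**Key words.** vector optimization, cone saddle points, scalarization, two-person game, weakly compact sets, covering dimension, Dvoretzky's theorem.

## 1. Introduction

A nonempty compact set has a minimal point with respect to every closed pointed convex cone (e.g., see [2]). A continuous real convex-concave function on a product of compact convex sets has a saddle point. It is natural to expect a common generalization: a continuous convex-concave vector-valued function should have a cone saddle point, that is, a pair of strategies from which neither player can move to a better payoff vector.

Such points go back to Shapley [14] and Aumann [1] for finite games. They were developed for convex-concave functions by Nieuwenhuis [13] and Tanaka [16], [17], [18]. For a cone with nonempty interior, Tanaka obtains weak cone saddle points from convex-concavity alone [17, Cor. 4.16]. For cone saddle points themselves he assumes, in addition, either that the cone admits a strictly positive functional [17, Cor. 4.5] or that the function is strictly convex-concave [17, Cor. 4.11]. Strictly positive functionals play the same role for efficient solutions of vector equilibrium problems (e.g., see [9]). They need not exist: the usual cones of $\ell_2(T)$ and $\ell_\infty(T)$ have none when $T$ is uncountable. Nor can one simply pass to a limit from the strict case, because a limit of cone saddle points need not be a cone saddle point.

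The aim of this paper is to determine which strategy sets allow these additional assumptions to be dropped, when the strategy set of the opponent is an arbitrary weakly compact convex set in a Banach space. The answer is: exactly the finite-dimensional ones. Thus the expected theorem is true for every closed pointed convex cone as soon as one player has finitely many degrees of freedom. It is false for every infinite-dimensional strategy set, even a norm-compact one, and even for bi-affine payoffs. To our knowledge, neither half has appeared in the literature.

Several of our tools have earlier sources. The existence proof builds a scalarization by small successive perturbations, in the spirit of the variational principles in [15] and [4]. It uses covers of bounded order, as in the finite-dimensional selection theory of Michael [11], and it ends with a semi-saddle point in the sense of [17]. The counterexample uses the quadratic scoring rule [3] and the theorems of Dvoretzky and Milman [5], [12]. The device of attaching a separate coordinate to each point of a continuum appears in [10, Example 6.3].

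The paper is organized as follows. In Section 2, we show that finite dimensionality of one strategy set is sufficient for existence. In Section 3, we show that it is necessary. In Section 4, we state the resulting characterization and give its corollaries.

Throughout the paper, "l.c.s." means a real Hausdorff locally convex topological vector space, and all strategy sets are nonempty. A convex set is finite-dimensional if its affine hull is. Let $Z$ be an l.c.s., and let $Z_+\subset Z$ be a **closed** pointed convex cone; its interior may be empty. We put $Z_-:=-Z_+$, and we write $z_1\le_{Z_+}z_2$ if $z_2-z_1\in Z_+$. For $A\subset Z$, let
$$\mathrm{Ext}[A\mid Z_+]:=\{z\in A\mid A\cap(z-Z_+)=\{z\}\}$$
be the set of minimal points of $A$, so that $\mathrm{Ext}[A\mid Z_-]$ is the set of maximal points. The dual cone is
$$Z_+^*:=\{z^*\in Z^*\mid \langle z^*,z\rangle\ge0\ \ \forall z\in Z_+\}.$$
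If $z\in Z_+\setminus\{0\}$, then $-z\notin Z_+$. Hence, by separation,
$$\text{for each } z\in Z_+\setminus\{0\}\text{ there is } z^*\in Z_+^*\text{ with }\langle z^*,z\rangle>0. \tag{1}$$

## 2. A sufficient condition for the existence of cone saddle points

We begin with the basic notions. Parts (a) and (b) follow [17].

**DEFINITION 2.1.** Let $X$ and $Y$ be convex sets in l.c.s., and let $f:X\times Y\to Z$.

(a) A point $(x_0,y_0)$ is a *$Z_+$-saddle point* of $f$ if
$$f(x_0,y_0)\in \mathrm{Ext}[f(X,y_0)\mid Z_+]\cap \mathrm{Ext}[f(x_0,Y)\mid Z_-].$$

(b) The function $f$ is *$Z_+$-(convex-concave)* if it is convex in $x$ and concave in $y$ with respect to $\le_{Z_+}$.

(c) The function $f$ is *scalarly continuous* if the scalarized function $\overline{f_{z^*}}(x,y):=\langle z^*,f(x,y)\rangle$ is continuous on $X\times Y$ for each $z^*\in Z^*$.

Until the end of the proof of Theorem 2.5, we make the following assumptions.

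- $X$ is a weakly compact convex subset of a Banach space.
- $Y$ is a compact convex subset of $R^n$.
- $f$ is $Z_+$-(convex-concave), and $\overline{f_{z^*}}$ is uniformly continuous for each $z^*\in Z_+^*$.

Uniform continuity always refers to the norm on $X$ and the Euclidean distance on $Y$. A uniformly continuous real function on the bounded convex set $X\times Y$ is bounded. Therefore each $\overline{f_{z^*}}$ with $z^*\in Z_+^*$ has a positive multiple in
$$\mathcal U:=\{\overline{f_{z^*}}\mid z^*\in Z_+^*,\ \|\overline{f_{z^*}}\|_\infty\le1\}.$$

**DEFINITION 2.2.** (a) A function $\varphi:X\times Y\to R$ is *admissible* if it is uniformly continuous, is convex in $x$, and satisfies
$$f(x',y)\le_{Z_+}f(x,y)\ \Longrightarrow\ \varphi(x',y)\le\varphi(x,y).$$

(b) A *test* is a triple $\tau=(B,V,\gamma)$ with $B\subset X$, $V\subset Y$ and $0<\gamma\le1$. We put $\theta_\tau:=\gamma/(4(n+1))$. A function $u\in\mathcal U$ is *$\tau$-flat* if
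$$|u(x,y)-u(x',y')|\le\theta_\tau\qquad\forall x,x'\in B,\ \forall y,y'\in V, \tag{2}$$
$$|u(x,y)-u(x,y')|\le\theta_\tau\qquad\forall x\in X,\ \forall y,y'\in V. \tag{3}$$

(c) The set $D(\tau)$ consists of all $(x,y)\in B\times V$ for which there exist $\hat x\in X$ and a $\tau$-flat $u\in\mathcal U$ such that
$$f(\hat x,y)\le_{Z_+}f(x,y)\quad\text{and}\quad u(\hat x,y)\le u(x,y)-\gamma. \tag{4}$$

The admissible functions form a convex cone which is closed under uniform limits. It contains $\rho(y)u(x,y)$ whenever $u\in\mathcal U$ and $\rho\ge0$ is continuous on $Y$.

An admissible $\varphi$ is weakly lower semicontinuous in $x$, since it is convex and norm continuous in $x$. It is also continuous in $y$, uniformly in $x$. Hence it is lower semicontinuous on $X\times Y$ when $X$ carries the weak topology, and we may define
$$m_\varphi(y):=\min_{x\in X}\varphi(x,y).$$

The set $D(\tau)$ may involve uncountably many criteria $u$. The following lemma shows that finitely many of them, with weights depending on $y$, keep all the minimizers away from $D(\tau)$. This is where the dimension of $Y$ is essential.

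**LEMMA 2.3.** *Let $\varphi$ be admissible, $\tau$ a test, and $\eta>0$. Then there is an admissible $\omega$ with $\|\omega\|_\infty\le1$ such that $\varphi':=\varphi+\eta\omega$ satisfies*
$$\varphi'(x,y)\ge m_{\varphi'}(y)+\theta_\tau\eta\qquad\forall (x,y)\in D(\tau).$$

PROOF. Write $\tau=(B,V,\gamma)$, $\theta:=\theta_\tau$ and $\varepsilon:=\theta\eta/2$. Choose $\delta>0$ such that $|\varphi(x,y)-\varphi(x,y')|\le\varepsilon$ whenever $x\in X$ and $|y-y'|\le\delta$. Since $Y$ is a compact subset of $R^n$, it has a finite open cover $\{W_k\}$ by sets of diameter at most $\delta$ such that each point lies in at most $n+1$ of them. Let $\{\rho_k\}$ be a continuous partition of unity subordinate to this cover.

Put $D_k:=\{(x,y)\in D(\tau)\mid y\in W_k\}$ and $K:=\{k\mid D_k\ne\emptyset\}$. For each $k\in K$, choose $(x_k,y_k)\in D_k$ with
$$\varphi(x_k,y_k)\le\inf_{D_k}\varphi+\varepsilon .$$
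Choose also $\hat x_k\in X$ and a $\tau$-flat $u_k\in\mathcal U$ which satisfy (4) at $(x_k,y_k)$. The function
$$\omega(x,y):=\sum_{k\in K}\rho_k(y)u_k(x,y)$$
is admissible, and $\|\omega\|_\infty\le1$.

Let $(x,y)\in D(\tau)$. Every index $l$ with $\rho_l(y)>0$ belongs to $K$. Hence $\sum_{l\in K}\rho_l(y)=1$, and $\rho_k(y)\ge1/(n+1)$ for some $k\in K$. Since $(x,y)\in D_k$ and $\varphi$ is admissible,
$$\varphi(\hat x_k,y)\le\varphi(\hat x_k,y_k)+\varepsilon\le\varphi(x_k,y_k)+\varepsilon\le\varphi(x,y)+2\varepsilon. \tag{5}$$
For each $l\in K$, we apply (3), (4) and (2) in this order. With the Kronecker symbol $\delta_{kl}$, we get
$$u_l(\hat x_k,y)\le u_l(\hat x_k,y_k)+\theta\le u_l(x_k,y_k)+\theta-\gamma\delta_{kl}\le u_l(x,y)+2\theta-\gamma\delta_{kl}.$$
Multiplying by $\rho_l(y)$ and summing over $l\in K$ gives
$$\omega(\hat x_k,y)\le\omega(x,y)+2\theta-\frac{\gamma}{n+1}=\omega(x,y)-2\theta. \tag{6}$$
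By (5) and (6),
$$m_{\varphi'}(y)\le\varphi'(\hat x_k,y)\le\varphi'(x,y)+2\varepsilon-2\theta\eta=\varphi'(x,y)-\theta\eta. \qquad\square$$

A series of such perturbations can handle only countably many tests. We therefore construct the scalarization together with a separable subset of $X$ on which its minima are attained.

**PROPOSITION 2.4.** *There exist a nonempty closed convex set $X_0\subset X$ and admissible functions $\chi$ and $\psi$, with $\psi$ concave in $y$, such that the following conditions hold for $\varphi:=\chi+\psi$.*

(i) *$\min_{x\in X_0}\varphi(x,y)=m_\varphi(y)$ for every $y\in Y$.*

(ii) *If $x\in X_0$, $y\in Y$ and $\varphi(x,y)=m_\varphi(y)$, then $f(x,y)\in\mathrm{Ext}[f(X,y)\mid Z_+]$.*

(iii) *If $x\in X_0$, $y,y'\in Y$ and $f(x,y')-f(x,y)\in Z_+\setminus\{0\}$, then $\psi(x,y')>\psi(x,y)$.*

PROOF. Let $\mathcal V$ be a countable base of nonempty open subsets of $Y$. For a nonempty finite set $A\subset X$, let $\mathcal B(A)$ be the family of the sets $\{x\in X\mid\|x-c\|<r\}$, where $c$ is a rational convex combination of points of $A$ and $r>0$ is rational. The *tasks* of $A$ are the following objects, of which there are countably many:

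- the tests $(B,V,1/k)$, where $B\in\mathcal B(A)$, $V\in\mathcal V$ and $k\ge1$ is an integer;
- the triples $(B,V,V')$, where $B\in\mathcal B(A)$ and $V,V'\in\mathcal V$.

We construct finite sets $A_0\subset A_1\subset\cdots$ in $X$, numbers $\eta_j>0$, and admissible functions $\varphi_j=\varphi_{j-1}+\eta_j\omega_j$. Start with a one-point set $A_0$, with $\varphi_0=0$, and with $\eta_1=1$. The tasks of each $A_i$ are enumerated as soon as $A_i$ is defined. Fix a surjection $j\mapsto(i(j),k(j))$ from the positive integers onto the set of pairs of integers $i\ge0$, $k\ge1$, such that $i(j)<j$. At stage $j$ we treat the $k(j)$-th task of $A_{i(j)}$. Thus every task of every $A_i$ is treated at some stage.

If the task is a test $\tau$, let $\omega_j$ be given by Lemma 2.3 for $\varphi_{j-1}$, $\tau$ and $\eta_j$, and put $c_j:=\theta_\tau\eta_j$.

If the task is a triple $(B,V,V')$, put $c_j:=\eta_j$. Let $\omega_j$ be a member $u$ of $\mathcal U$ such that
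$$u(x,y')>u(x,y)\qquad\forall (x,y,y')\in B\times V\times V', \tag{7}$$
if there is one, and let $\omega_j:=0$ otherwise.

In both cases, put $\eta_{j+1}:=c_j/8$, and choose a finite set $A_j\supset A_{j-1}$ with
$$\min_{x\in A_j}\varphi_j(x,y)\le m_{\varphi_j}(y)+1/j\qquad\forall y\in Y. \tag{8}$$
By uniform continuity, it suffices to add a minimizer of $\varphi_j(\cdot,y)$ for each $y$ in a sufficiently fine finite net of $Y$. This completes stage $j$.

Since $\eta_{j+1}\le\eta_j/8$, the series $\varphi:=\sum_j\eta_j\omega_j$ converges uniformly, and
$$\|\varphi-\varphi_j\|_\infty\le c_j/7. \tag{9}$$
Let $\chi$ be the sum of the terms belonging to tests, and let $\psi$ be the sum of the other terms. Both functions are admissible. The function $\psi$ is a series of nonnegative multiples of members of $\mathcal U$, so it is concave in $y$.

Let $X_0$ be the norm-closed convex hull of $\bigcup_jA_j$. It is weakly compact. Each point of $X_0$ lies in members of $\bigcup_j\mathcal B(A_j)$ of arbitrarily small diameter.

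Condition (i) follows from (8) and (9) as $j\to\infty$.

To prove (ii), let $x\in X_0$ and $y\in Y$, and suppose that $f(x,y)-f(\hat x,y)\in Z_+\setminus\{0\}$ for some $\hat x\in X$. By (1), there are $u\in\mathcal U$ and $k\ge1$ with $u(\hat x,y)\le u(x,y)-1/k$. Since $u$ is uniformly continuous, there are $B\in\bigcup_j\mathcal B(A_j)$ and $V\in\mathcal V$ such that $(x,y)\in B\times V$ and $u$ is $\tau$-flat for $\tau:=(B,V,1/k)$. Then $(x,y)\in D(\tau)$. If $\tau$ is treated at stage $j$, then Lemma 2.3 and (9) give
$$\varphi(x,y)-m_\varphi(y)\ge c_j-2c_j/7>0.$$
This proves (ii).

Under the assumption of (iii), (1) gives $u\in\mathcal U$ with $u(x,y')>u(x,y)$. By continuity, $u$ satisfies (7) for some task $(B,V,V')$ with $(x,y,y')\in B\times V\times V'$. If this task is treated at stage $j$, then $\omega_j(x,y')>\omega_j(x,y)$. Every other term of $\psi$ is at least as large at $(x,y')$ as at $(x,y)$. This proves (iii). $\square$

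We now use Fan's minimax inequality [6] in the following form. Let $K$ be a nonempty compact convex set in a Hausdorff topological vector space. Let $\Phi:K\times K\to R$ be lower semicontinuous in the first variable, concave in the second, and zero on the diagonal. Then there is $a\in K$ with $\Phi(a,b)\le0$ for all $b\in K$.

**THEOREM 2.5.** *Let $X$ be a weakly compact convex subset of a Banach space, $Y$ a compact convex subset of $R^n$, and $Z_+$ a closed pointed convex cone in an l.c.s. $Z$. Suppose that $f:X\times Y\to Z$ satisfies the following conditions:*

(i) *$f$ is $Z_+$-(convex-concave).*

(ii) *For each $z^*\in Z_+^*$, the function $\overline{f_{z^*}}$ is uniformly continuous with respect to the norms.*

*Then $f$ has at least one $Z_+$-saddle point.*

PROOF. Take $X_0$, $\chi$, $\psi$ and $\varphi$ from Proposition 2.4, and give $X_0$ the weak topology. On $K:=X_0\times Y$, define
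$$\Phi((x,y),(x',y')):=\chi(x,y)-\varphi(x',y)+\psi(x,y').$$
The first and third terms are lower semicontinuous in $(x,y)$, and the second is continuous in $(x,y)$. The function $\Phi$ is concave in $(x',y')$, and it vanishes on the diagonal. Hence there is $(x_0,y_0)\in K$ with $\Phi((x_0,y_0),\cdot)\le0$ on $K$. Taking first $y'=y_0$ and then $x'=x_0$, we obtain
$$\varphi(x_0,y_0)\le\varphi(x',y_0)\quad\forall x'\in X_0,\qquad \psi(x_0,y')\le\psi(x_0,y_0)\quad\forall y'\in Y.$$
In the terminology of [17], $(x_0,y_0)$ is a semi-saddle point of $(\varphi,\psi)$ with respect to $X_0\times Y$. By (i) and (ii) of Proposition 2.4, $f(x_0,y_0)$ is a minimal point of $f(X,y_0)$. By (iii), it is a maximal point of $f(x_0,Y)$. $\square$

**COROLLARY 2.6.** *Let $X$, $Y$ and $Z_+$ be as in Theorem 2.5, and give $X$ the weak topology. Then every scalarly continuous $Z_+$-(convex-concave) function on $X\times Y$ has at least one $Z_+$-saddle point.*

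PROOF. Each scalarized function is continuous on the compact set $X\times Y$. Hence it is uniformly continuous for the product of the weak and Euclidean uniformities, and therefore also for the norms. Theorem 2.5 applies. $\square$

**REMARK 2.7.** Closedness of the cone cannot be omitted. For lexicographic orders, even a finite zero-sum game may have no saddle point in mixed strategies [7].

## 3. Necessity of the condition

In this section, we construct a bi-affine function without cone saddle points over an arbitrary infinite-dimensional $Y$.

The idea is as follows. The criteria are indexed by the Cantor set, so a system of weights determines a probability measure $\lambda$. One part of the payoff forces the second player to a position $q(\lambda)$. At that position, the first player has a move which improves one criterion and leaves all the others unchanged. However, any system of weights which values this improvement sends the second player so far away that the move is not worth making.

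Let $T:=\{0,1\}^{\mathbb N}$, and let $\Delta$ be the compact metrizable set of Borel probability measures on $T$, with the weak* topology. Let $[t|k]$ denote the cylinder of length $k$ which contains $t$. We put
$$\Omega:=\{(\mu,t)\in\Delta\times T\mid \mu([t|k])\le2^{-k}\ \ \forall k\ge1\}.$$
This set is compact, because each function $(\mu,t)\mapsto\mu([t|k])$ is continuous. By passing repeatedly to a half of a cylinder which carries at most half of its mass, we see that
$$\text{for each }\mu\in\Delta\text{ there is }t\in T\text{ with }(\mu,t)\in\Omega. \tag{10}$$

Let $r_j:=2^{-7j}$ for $j\ge0$. Euclidean and Hilbert norms are denoted by $|\cdot|$.

**LEMMA 3.1.** *There are positive integers $m_1,m_2,\dots$ and a continuous map $q=(q_j)_{j\ge1}$ from $\Delta$ into the Hilbert sum $H:=\bigoplus_{j\ge1}R^{m_j}$ such that $|q_j(\mu)|=r_j$ for all $j$ and $\mu$, and*
$$|q(\lambda)-q(\mu)|^2\ge2^{-14}\lambda(\{t\})\qquad\forall\lambda\in\Delta,\ \forall(\mu,t)\in\Omega. \tag{11}$$

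PROOF. Let $d_j(\lambda,\mu)$ be the maximum of $|\lambda(C)-\mu(C)|$ over the cylinders $C$ of length $14j$. This is a continuous pseudometric on $\Delta$. Cover $\Delta$ by finitely many open sets of $d_j$-diameter less than $r_j^2$. Take a subordinate continuous partition of unity $\rho_{j,1},\dots,\rho_{j,m_j}$, and put
$$q_j:=r_j\left(\sqrt{\rho_{j,1}},\dots,\sqrt{\rho_{j,m_j}}\right).$$
Then $|q_j|=r_j$, and $q$ is continuous. If $d_j(\lambda,\mu)\ge r_j^2$, the vectors $q_j(\lambda)$ and $q_j(\mu)$ have disjoint supports, and so $|q_j(\lambda)-q_j(\mu)|^2=2r_j^2$.

Let $(\mu,t)\in\Omega$ and $\lambda(\{t\})>0$. Choose $j\ge1$ with $2r_j^2\le\lambda(\{t\})<2r_{j-1}^2$. Since $\mu([t|14j])\le r_j^2$, we have $d_j(\lambda,\mu)\ge r_j^2$. Hence
$$|q(\lambda)-q(\mu)|^2\ge2r_j^2=2^{-14}\cdot2r_{j-1}^2\ge2^{-14}\lambda(\{t\}). \qquad\square$$

We fix $H$ and $q$, and we put
$$Q:=\{v=(v_j)\in H\mid |v_j|\le r_j\ \ \forall j\ge1\}.$$
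This is a norm-compact convex set which contains $0$ and $q(\Delta)$. Since $|q|$ is constant,
$$\langle q(\lambda)-q(\mu),q(\mu)\rangle=-\tfrac12|q(\lambda)-q(\mu)|^2. \tag{12}$$

Next, we show that every infinite-dimensional compact convex set has an affine image which contains $Q$. We use two classical results; see [5] and [12].

**(D)** For every infinite-dimensional normed space and every $N$, there is a linear map $A$ from $R^N$ into the space with $|a|\le\|Aa\|\le2|a|$ for all $a\in R^N$.

**(M)** For every $m$ and $\varepsilon>0$, there is $N$ such that each 1-Lipschitz real function on the unit sphere of $R^N$ has oscillation at most $\varepsilon$ on the unit sphere of some $m$-dimensional subspace.

Let $B^m$ denote the closed unit ball of $R^m$.

**LEMMA 3.2.** *Let $Y$ be an infinite-dimensional compact convex set in an l.c.s. $F$, with $0\in Y$. Let $L\subset F$ be a finite-dimensional subspace, and let $m\ge1$. Then there exist a continuous linear map $P:F\to R^m$ and a finite set $S\subset Y$ such that*
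$$P(L)=\{0\},\qquad B^m\subset P(\mathrm{conv}\,S),\qquad P(Y)\subset16B^m.$$

PROOF. On $L^\perp\subset F^*$, consider the seminorm $\|\ell\|_Y:=\max_Y\ell-\min_Y\ell$. The set $Y$ contains arbitrarily many vectors which are linearly independent modulo $L$. By the Hahn–Banach theorem, finitely many such vectors have biorthogonal functionals in $L^\perp$. Since $0\in Y$, no nontrivial linear combination of these functionals is constant on $Y$. Thus the normed space associated with $\|\cdot\|_Y$ is infinite-dimensional.

Take $N$ from (M) for $m$ and $\varepsilon=1/4$. By (D), there is a linear map $A:R^N\to L^\perp$ with $|a|\le\|Aa\|_Y\le2|a|$. The function $\sigma(a):=\max_{y\in Y}\langle Aa,y\rangle$ is sublinear, and
$$0\le\sigma(a)\le2|a|,\qquad \sigma(a)+\sigma(-a)\ge|a|.$$
In particular, $\sigma/2$ is 1-Lipschitz. Hence $\sigma$ has oscillation at most $1/2$ on the unit sphere of some $m$-dimensional subspace, which we identify with $R^m$. On this subspace, $\sigma(a)\ge|a|/4$.

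Define $P$ by $\langle a,Py\rangle=8\langle Aa,y\rangle$ for $a\in R^m$. The support function of the compact convex set $P(Y)$ is $8\sigma$, and so $2B^m\subset P(Y)\subset16B^m$. Choose a polytope between $B^m$ and $2B^m$, and let $S$ consist of one preimage in $Y$ of each of its vertices. $\square$

**LEMMA 3.3.** *For every infinite-dimensional compact convex set $Y$ in an l.c.s., there is a continuous affine map $\pi:Y\to H$ with $Q\subset\pi(Y)$.*

PROOF. After a translation, we may assume that $0\in Y$. By Lemma 3.2, we choose successively $P_j$ and $S_j$ for $m=m_j$, with $P_j$ vanishing on $S_1\cup\dots\cup S_{j-1}$. Put
$$\pi(y):=(2^{1-j}P_jy)_{j\ge1}.$$
Since $|P_jy|\le16$ on $Y$, this is a continuous affine map into $H$.

Let $v\in Q$, and put $a_j:=64^{-j}$ and $b_j:=2^{j-1}v_j$. Then $|b_j|\le a_j/2$. Fix $k\ge1$. We choose $y_j\in\mathrm{conv}\,S_j$ in the order $j=k,k-1,\dots,1$ so that
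$$a_jP_jy_j=b_j-\sum_{j<i\le k}a_iP_jy_i.$$
This is possible, because the norm of the right side is at most $a_j/2+16a_j/63<a_j$.

Since $0\in Y$ and $\sum_ja_j\le1$, the point $y:=\sum_{i\le k}a_iy_i$ belongs to $Y$. Since $P_jy_i=0$ for $i<j$, it satisfies $P_jy=b_j$ for all $j\le k$. By compactness, some $y\in Y$ satisfies $P_jy=b_j$ for all $j$. For this point, $\pi(y)=v$. $\square$

We now define the ordered space, the strategy set of the first player, and the payoff.

*The ordered space.* Enumerate the nonconstant Walsh functions on $T$, that is, the nonempty finite products of distinct functions $t\mapsto(-1)^{t_k}$. Let $e_i$ be $2^{-i}$ times the $i$-th of them. The map
$$\kappa:\Delta\to\ell_2,\qquad\kappa(\xi):=\left(\int e_i\,d\xi\right)_{i\ge1},$$
is continuous and injective. Consider the Hilbert space $\widehat Z:=R\times\ell_2\times\ell_2(T)$ and the bounded linear map $J:\widehat Z\to\ell_\infty(T)$ given by
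$$J(c,a,p)(s):=c+\sum_ia_ie_i(s)+p(s),\qquad s\in T.$$

The map $J$ is injective. Indeed, if $J(c,a,p)=0$, then the continuous function $c+\sum_ia_ie_i$ vanishes outside a countable set, and hence everywhere. Thus $p=0$, and the orthogonality of the Walsh functions gives $c=0$ and $a=0$. Consequently,
$$\widehat Z_+:=\{z\in\widehat Z\mid Jz(s)\ge0\ \ \forall s\in T\}$$
is a closed pointed convex cone. The vector $e:=(1,0,0)$ is an interior point of it.

*The strategy set.* For $t\in T$, let $\Omega_t:=\Omega\cap(\Delta\times\{t\})$. Let $\widehat X$ be the convex set of all triples $x=(\alpha,\nu,p)$ such that

- $\alpha$ is a Borel probability measure on $\Delta\times Q$;
- $\nu$ is a nonnegative Borel measure on $\Omega$ with $\nu(\Omega)\le1$;
- $p:T\to R$ satisfies $0\le p(t)\le\nu(\Omega_t)$ for all $t\in T$.

Since $\sum_tp(t)\le1$, the function $p$ lies in the unit ball of $\ell_2(T)$.

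The pairs $(\alpha,\nu)$ form a compact metrizable convex set in the weak* topology. We embed this set affinely and homeomorphically onto a norm-compact subset of $\ell_2$, by means of a suitably scaled separating sequence of integrals of continuous functions. In this way, $\widehat X$ becomes a subset of the Hilbert space $\ell_2\times\ell_2(T)$.

Each $\Omega_t$ is closed, so $\nu\mapsto\nu(\Omega_t)$ is upper semicontinuous. Therefore $\widehat X$ is weakly closed and bounded, and hence weakly compact. We give it the weak topology. This amounts to weak* convergence of $\alpha$ and $\nu$ together with pointwise convergence of $p$.

*The payoff.* For $v\in Q$, define
$$M(v):=|v|^2+\max_{\xi,\xi'\in\Delta}\left\{\langle q(\xi')-q(\xi),v\rangle-\tfrac12|\kappa(\xi)-\kappa(\xi')|^2\right\}. \tag{13}$$

**LEMMA 3.4.** *The function $M$ is continuous and nonnegative, $M(0)=0$, and $M(v)=o(|v|)$ as $v\to0$.*

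PROOF. Since $|q|\le1$, the maximum in (13) is a 2-Lipschitz function of $v$. It is nonnegative, as $\xi=\xi'$ shows, and it vanishes at $v=0$.

Let $\varepsilon>0$. Since $\kappa$ is a homeomorphism of the compact set $\Delta$ onto its image, there is $\delta>0$ such that $|\kappa(\xi)-\kappa(\xi')|\le\delta$ implies $|q(\xi)-q(\xi')|\le\varepsilon$. For such pairs, the expression in braces is at most $\varepsilon|v|$. For all other pairs, it is at most $2|v|-\delta^2/2$. Hence $M(v)\le|v|^2+\varepsilon|v|$ whenever $|v|\le\delta^2/4$. $\square$

For $x=(\alpha,\nu,p)\in\widehat X$ and $w\in H$, put
$$c(x,w):=\int\left[\langle w-q(\xi),v\rangle-M(v)-|\kappa(\xi)|^2\right]d\alpha(\xi,v)+\int\langle w-q(\mu),q(\mu)\rangle\,d\nu(\mu,t),$$
$$g(x,w):=\left(c(x,w),\ 2\int\kappa(\xi)\,d\alpha(\xi,v),\ 2^{-16}p\right)\in\widehat Z.$$
The function $g$ is affine in each variable. Moreover,
$$g(x,w')-g(x,w)=\langle w'-w,h(x)\rangle\,e,\qquad\text{where } h(x):=\int v\,d\alpha+\int q(\mu)\,d\nu. \tag{14}$$
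The maps $g(\cdot,0)$ and $h$ are continuous for the weak topologies, and $h$ is bounded. By (14), $g$ is scalarly continuous on $\widehat X\times H$, where $H$ carries the norm topology.

**THEOREM 3.5.** *Let $Y$ be an infinite-dimensional compact convex set in an l.c.s., and let $\pi$ be as in Lemma 3.3. Then the function*
$$f:\widehat X\times Y\to\widehat Z,\qquad f(x,y):=-g(x,\pi(y)),$$
*is scalarly continuous and affine in each variable, and it has no $\widehat Z_+$-saddle point.*

PROOF. Only the last assertion remains to be proved. Suppose to the contrary that $(x,y)$ is a $\widehat Z_+$-saddle point. Write $x=(\alpha,\nu,p)$ and $w:=\pi(y)$.

First, we scalarize the conditions of the two players. Since $f(x,y)$ is maximal in $f(x,Y)$ and $Q\subset\pi(Y)$, the identity (14) gives
$$\langle w,h(x)\rangle\le\langle w',h(x)\rangle\qquad\forall w'\in Q. \tag{15}$$

Since $f(x,y)$ is minimal in $f(\widehat X,y)$, the convex set $Jg(\widehat X,w)-Jg(x,w)$ does not meet the open convex cone of functions in $\ell_\infty(T)$ with positive infimum. By separation, there is a positive linear functional $\Lambda$ on $\ell_\infty(T)$ with $\Lambda(1)=1$ which is nonpositive on that set.

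Let $\lambda\in\Delta$ represent the restriction of $\Lambda$ to $C(T)$, and put $\beta(t):=\Lambda(1_{\{t\}})$. We have $0\le\beta(t)\le\lambda([t|k])$ for every $k$, and hence
$$0\le\beta(t)\le\lambda(\{t\}). \tag{16}$$

For $x'=(\alpha',\nu',p')\in\widehat X$ and $w'\in H$, put $G(x',w'):=\Lambda(Jg(x',w'))-|\kappa(\lambda)|^2$. Since $p'$ is summable, $\Lambda(p')=\sum_t\beta(t)p'(t)$. Therefore
$$\begin{aligned}G(x',w')={}&\int\left[\langle w'-q(\xi),v\rangle-M(v)-|\kappa(\xi)-\kappa(\lambda)|^2\right]d\alpha'\\&+\int\langle w'-q(\mu),q(\mu)\rangle\,d\nu'+2^{-16}\sum_t\beta(t)p'(t).\end{aligned} \tag{17}$$
By the choice of $\Lambda$, and by (14) and (15) with $w'=q(\lambda)$,
$$G(x',w)\le G(x,w)\le G(x,q(\lambda))\qquad\forall x'\in\widehat X. \tag{18}$$

Next, we estimate $G(x,q(\lambda))$. By (16), the definition of $\widehat X$, and (11),
$$2^{-16}\sum_t\beta(t)p(t)\le2^{-16}\int\lambda(\{t\})\,d\nu(\mu,t)\le\frac14\int|q(\lambda)-q(\mu)|^2\,d\nu.$$
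We use (13) with $\xi'=\lambda$ in the first integral of (17), and (12) in the second. This gives
$$G(x,q(\lambda))\le-\int|v|^2\,d\alpha-\frac14\int|q(\lambda)-q(\mu)|^2\,d\nu\le0. \tag{19}$$

Now take $x'=(\delta_{(\lambda,v)},0,0)$ in (18), where $v\in Q$ and $\delta$ denotes a Dirac measure. We obtain
$$\langle w-q(\lambda),v\rangle-M(v)\le G(x,q(\lambda))\le0\qquad\forall v\in Q. \tag{20}$$
For each $j$ and all small $s>0$, the vector whose $j$-th block is $s(w_j-q_j(\lambda))$ and whose other blocks vanish belongs to $Q$. Inserting it in (20) and using Lemma 3.4, we get $s|w_j-q_j(\lambda)|^2\le o(s)$. Hence
$$w=q(\lambda).$$

Also, (20) with $v=0$ shows that $G(x,q(\lambda))=0$. By (19), we have $v=0$ almost everywhere for $\alpha$, and $q(\mu)=q(\lambda)$ almost everywhere for $\nu$. Thus $h(x)=\nu(\Omega)q(\lambda)$. Now (15) with $w'=0$ gives $\nu(\Omega)|q(\lambda)|^2\le0$. Therefore $\nu=0$, and consequently $p=0$.

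Finally, by (10), there is $t\in T$ with $(\lambda,t)\in\Omega$. The triple $\hat x:=(\alpha,\delta_{(\lambda,t)},1_{\{t\}})$ belongs to $\widehat X$. Since $w=q(\lambda)$,
$$f(x,y)-f(\hat x,y)=g(\hat x,w)-g(x,w)=(0,0,2^{-16}1_{\{t\}})\in\widehat Z_+\setminus\{0\}.$$
This contradicts the minimality of $f(x,y)$ in $f(\widehat X,y)$. $\square$

## 4. The characterization theorem and its corollaries

In the following theorem, weakly compact sets carry their weak topology.

**THEOREM 4.1.** *For a compact convex set $Y$ in an l.c.s., the following conditions are equivalent.*

(i) *$Y$ is finite-dimensional.*

(ii) *For every weakly compact convex subset $X$ of a Banach space and every closed pointed convex cone $Z_+$ in an l.c.s. $Z$, each scalarly continuous $Z_+$-(convex-concave) function $f:X\times Y\to Z$ has a $Z_+$-saddle point.*

(iii) *The assertion of (ii) holds with "continuous" in place of "scalarly continuous".*

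(iv) *Each scalarly continuous bi-affine function $f:\widehat X\times Y\to\widehat Z$ has a $\widehat Z_+$-saddle point.*

PROOF. A finite-dimensional $Y$ is affinely homeomorphic to a compact convex subset of some $R^n$. Hence (i) implies (ii), by Corollary 2.6. Clearly (ii) implies (iii).

If $\widehat Z$ is given its weak topology, the cone $\widehat Z_+$ remains closed, and scalarly continuous functions become continuous. Hence (iii) implies (iv). By Theorem 3.5, (iv) implies (i). $\square$

The two players can be interchanged by passing from $f(x,y)$ to $-f(y,x)$.

The next corollary shows that, in reflexive spaces, the existence half needs no continuity assumption involving the weak topology.

**COROLLARY 4.2.** *Let $X$ be a bounded closed convex subset of a reflexive Banach space, $Y$ a compact convex subset of $R^n$, and $Z_+$ a closed pointed convex cone in a normed space $Z$. Then every $Z_+$-(convex-concave) function $f:X\times Y\to Z$ which is uniformly continuous for the norms has at least one $Z_+$-saddle point.*

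PROOF. The set $X$ is weakly compact, and Theorem 2.5 applies. $\square$

By Glicksberg's theorem [8], a game with compact Hausdorff sets of pure strategies and continuous real payoffs has an equilibrium in mixed strategies, that is, in Radon probability measures. Its Pareto version fails even for zero-sum games.

**COROLLARY 4.3.** *There exist a compact Hausdorff space $S_1$, a compact metric space $S_2$, and a continuous function $k:S_1\times S_2\to R^T$ whose mixed extension has no $R^T_+$-saddle point. Here $R^T$ carries the product topology, and $R_+^T$ is the cone of nonnegative functions.*

PROOF. Take $S_1:=\widehat X$, $S_2:=Q$ and $k:=J\circ f$, where $f$ is given by Theorem 3.5 for $Y=Q$. Each coordinate of $k$ is continuous and bi-affine. Hence the expected payoff of a pair of mixed strategies is the value of $k$ at the pair of their barycenters. The barycenters of a saddle point of the mixed extension would therefore form a $\widehat Z_+$-saddle point of $f$. $\square$

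**REMARK 4.4.** Theorem 4.1 concerns a fixed $Y$ against all weakly compact convex $X$. It does not say that existence fails for every pair of infinite-dimensional sets.

Indeed, let $X$ and $Y$ be compact and convex, and let $f$ be scalarly continuous and $Z_+$-(convex-concave). Suppose that the family $\mathcal U$, defined as in Section 2, has a sequence $(u_i)$ which is dense in it for the supremum norm. Then the classical scalarization argument applies: by (1), every ordinary saddle point of $\sum_i2^{-i}u_i$ is a $Z_+$-saddle point of $f$.

Such a sequence exists if both $X$ and $Y$ are metrizable. It also exists if $f$ is continuous and $Z_+$ has an interior point $z_0$. In that case the functionals $z^*\in Z_+^*$ with $\langle z^*,z_0\rangle=1$ are equicontinuous, and the Arzelà–Ascoli theorem applies.

Thus, in Theorem 3.5, the set $\widehat X$ cannot be replaced by a separable weakly compact set, and $f$ cannot be made continuous from the weak topology of $\widehat X$ to the norm topology of $\widehat Z$.

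## 5. Conclusions

We have characterized the compact convex strategy sets which guarantee cone saddle points for all closed pointed convex cones, all continuous convex-concave functions, and all weakly compact convex strategy sets of the opponent. They are exactly the finite-dimensional ones.

For these sets, the strictly positive functional in [17] can be replaced by a scalarization whose weights vary with the finite-dimensional strategy. This works because, in dimension $n$, the local scalarizations can be patched together so that one of them always has weight at least $1/(n+1)$. For every infinite-dimensional set, existence fails already for a bi-affine function on one fixed weakly compact convex subset of a Hilbert space.

The existence proof uses the norm of the Banach space containing $X$ to produce countably many tests. We do not know whether, for every finite-dimensional $Y$, condition (iii) of Theorem 4.1 remains true when $X$ is an arbitrary compact convex set in an l.c.s.
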